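\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{The Minimax Loss of Wireless Federated Learning for All Dataset Sizes, Data Divergences and Upload Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning (FL), clients differ in how much data they hold, how far their data are from the population, and how many uploads their batteries allow. We determine the smallest worst-case loss that a fixed schedule and a training algorithm can jointly guarantee on convex problems, as a function of these three vectors. The answer is a closed formula. It is tight up to universal constants for all values of the vectors, when local computation and the smoothness constant are unrestricted. The optimal algorithm lets the most representative clients take turns as stand-ins for the global loss, corrects them with gradients from well-powered clients, and reaches energy-poor clients through occasional consensus updates. The converse shows that a client can know the global gradient almost exactly at every point and still be unable to advance training alone. For $N$ rounds with full participation, the formula becomes $R\min\{\bar\delta/N,\delta_{\min}/\sqrt N\}$, where $\bar\delta$ is the weighted mean divergence, $\delta_{\min}$ is the smallest divergence, and $R$ is the initial distance to an optimum.
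\end{abstract}

\section{Introduction}
Federated learning (FL) trains one model on data that remain on the clients \cite{fedavg}. In a wireless network, each upload occupies a channel and drains a battery. Some clients can therefore be heard often and others only rarely. A designer needs to know what accuracy a given allocation of uploads can buy.

Han \emph{et al.} \cite{han} describe data heterogeneity by two vectors. The dataset size vector fixes the aggregation weights $w_i$. The data divergence vector, following \cite{wang19}, bounds the distance $\delta_i$ between the gradient of client $i$ and the global gradient. They bound the loss of federated averaging in terms of these vectors, and minimize the bound under energy and latency constraints. Their bound favors clients with small divergence, while their experiments favor fair participation. An upper bound for one algorithm cannot tell how far either preference is necessary.

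Much of FL theory also concerns particular algorithms. The works in \cite{wps,glasgow,patel} analyze local gradient methods under a scalar measure of heterogeneity, and \cite{wangji} allows arbitrary participation. The work in \cite{novoselov} studies minimax rates under interpolation. Closest to our setting are the results that need no smoothness constant. The lower bounds of \cite{as,ws,scaman} and the algorithms of \cite{lan,scaman} give a loss of order $1/N$ after $N$ rounds, scaled by the local Lipschitz constants. Zhang and Jaillet \cite{zhang} replace these constants by a measure of dissimilarity and allow several update rates. In the hard instances of this literature, however, the clients that hold the difficult functions are all comparably far from the global loss. Scaling such an instance to fit a general divergence vector gives only $\delta_{\min}R/N$.

Another line of work uses a representative dataset, either by sharing it \cite{zhao} or by using its loss as a proxy \cite{dane,kovalev,wmb}. The guarantees for these proxy methods rest on similar Hessians. They do not determine the value of a client whose \emph{gradient} is close to the global one, or what happens when that client is short of energy.

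This paper determines the optimal loss for arbitrary weights, divergences and upload budgets. Its contributions are the following.
\begin{itemize}
\item We define an explicit quantity $\Phi$ and prove that the minimax loss is $\Theta(R\Phi)$. The constants do not depend on the number of clients or on any of the three vectors, and there is no logarithmic gap. To our knowledge, the result is new even for three clients with full participation.
\item We give an optimal algorithm. It shows that uploads from different representative clients add up, each being worth the inverse square of an effective divergence. It also shows that a proxy remains fully useful when some clients cannot afford to correct it.
\item We prove the converse for every fixed schedule, with unlimited message lengths and any number of local epochs. Its main tool converts a hard convex function into a convex proxy that has nearly the same gradient everywhere, yet reveals no new direction at prescribed times.
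\end{itemize}
The converse has two limits of scope. Its instances are smooth, but their smoothness constant is exponentially large, so it does not settle the rate for a prescribed moderate smoothness constant. Also, under general budgets the instance may depend on the schedule, so data-dependent and secretly randomized schedules are not covered. The second limit does not apply to the $N$-round result in Corollary~\ref{cor:rounds}.

Section~\ref{sec:model} states the problem and Section~\ref{sec:analysis} gives the results. Section~\ref{sec:solution} describes the algorithm, Section~\ref{sec:cases} evaluates the formula in several cases, and Section~\ref{sec:conclusion} concludes. The two main proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}
There are a server and $U\ge2$ clients. Client $i$ holds $D_i>0$ samples and a loss $F_i:\mathbb R^d\to\mathbb R$. The global loss is
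\begin{equation}
F(\theta)=\sum_{i=1}^U w_iF_i(\theta),\qquad w_i=\frac{D_i}{\sum_l D_l}.
\end{equation}

\subsection{Model Transmissions and Local Training}
A \emph{schedule} lists the participating clients of each communication round. It is fixed before training and may depend on all the parameters introduced below. The energy of client $i$ permits at most $N_i\ge2$ participations, which we call \emph{uploads}. Let $N_{\max}=\max_iN_i$.

A participating client receives everything that the server knows. It evaluates its own loss and gradient at up to $\tau$ adaptively chosen points, and uploads all the results. After the last round, the server outputs a model $\hat\theta$. All these choices may be randomized. The query points and the output have norm at most $B$. The algorithm may choose any finite $\tau$ and $B$ that do not depend on $d$.

\subsection{Problem Formulation}
We seek the value of
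\begin{equation}
\textbf{P1:}\qquad \mathcal E=\inf_{\text{schedule, algorithm}}\ \sup_{d,\,F_1,\dots,F_U}\ \mathbb E\big[F(\hat\theta)-F(\theta^*)\big].
\end{equation}
The schedule must respect the budgets $N_i$, and the losses must satisfy the assumptions of the next section.

\section{Convergence Analysis}\label{sec:analysis}
\subsection{Definition and Assumption}
We use the assumptions of \cite{han}, together with a bound on the initial distance.
\begin{assumption}
Each $F_i$ is convex, $\rho$-Lipschitz and $\beta$-smooth.
\end{assumption}
\begin{assumption}\label{as:div}
For all $i$ and $\theta$, $\|\nabla F_i(\theta)-\nabla F(\theta)\|\le\delta_i$, where $\delta_i>0$.
\end{assumption}
\begin{assumption}
$F$ has a minimizer $\theta^*$ with $\|\theta^*\|\le R$.
\end{assumption}
Put $G_i=w_i\delta_i$ and $\bar\delta=\sum_iG_i$. Since $\sum_iw_i(\nabla F_i-\nabla F)=0$, the true divergence of client $i$ is at most $\sum_{l\ne i}G_l/w_i$. Lowering a larger $\delta_i$ to this value leaves the problem unchanged. Hence we assume, without loss of generality, that
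\begin{equation}\label{eq:tight}
G_i\le\bar\delta/2\quad\text{for all }i.
\end{equation}

\begin{definition}
The \emph{effective divergence} of client $j$ is $\hat\delta_j=\sum_iw_i\min\{\delta_i,\delta_j\}$.
\end{definition}
This quantity is nondecreasing in $\delta_j$. It equals $\delta_{\min}$ for the least divergent client and $\bar\delta$ for the most divergent one.

\begin{definition}\label{def:phi}
Sort the clients by increasing divergence and write each client $j$ down $N_j$ times in a row. Call the resulting list $j(1),j(2),\dots$. Define
\begin{equation}
S(\nu)=\sum_{i:\,N_i<\nu}\frac{w_i\delta_i}{N_i},\qquad I(\nu)=\sum_{p=1}^{\nu}\frac1{\hat\delta_{j(p)}^2},
\end{equation}
and, with $\nu$ ranging over integers,
\begin{equation}\label{eq:phi}
\Phi=\min\Big\{S(\infty),\ \min_{1\le\nu\le N_{\max}}\Big[S(\nu)+\frac1{\sqrt{I(\nu)}}\Big]\Big\}.
\end{equation}
\end{definition}
Here $S(\nu)$ charges the clients that cannot afford $\nu$ uploads, and $I(\nu)$ is the value of the $\nu$ most representative uploads in the network. Taking $\nu=1$ shows that $\Phi\le\delta_{\min}$.

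\subsection{Main Results}
\begin{theorem}\label{thm:upper}
For all parameter values, $\mathcal E\le16R\Phi$. The schedule attaining this bound takes at most $N_{\max}$ rounds when channels are unlimited, and at most $N_{\max}+\sum_iN_i/C$ rounds with $C$ channels.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
For all weights, divergences, budgets and $R$, there is a finite $\beta_0$ such that
\begin{equation}
\mathcal E\ge\frac{R\Phi}{12000}
\end{equation}
whenever $\beta\ge\beta_0$ and $\rho\ge3\delta_{\max}$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:lower}.
\end{IEEEproof}

Thus $R\Phi$ is, up to constants, the best guarantee that the three vectors can provide. The threshold $\beta_0$ does not depend on $\tau$, so no number of local epochs overcomes the lower bound. The next two corollaries assume the conditions of Theorem~\ref{thm:lower}.

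\begin{corollary}\label{cor:rounds}
Suppose that only the number of rounds $N\ge2$ is limited, and allow adaptive and randomized scheduling. The minimax loss is
\begin{equation}
\Theta\Big(R\min\Big\{\frac{\bar\delta}{N},\ \frac{\delta_{\min}}{\sqrt N}\Big\}\Big).
\end{equation}
\end{corollary}
\begin{IEEEproof}
Full participation is a fixed schedule that can simulate any scheduler. With $N_i=N$, we have $S(\nu)=0$ and $I(\nu)=\nu/\delta_{\min}^2$ for $\nu\le N$, and $S(\infty)=\bar\delta/N$.
\end{IEEEproof}

\begin{corollary}
Consider $N$ rounds, $C$ channels and an energy cap on each $N_i$. Let $\Phi^*$ be the minimum of $\Phi$ over the budgets that obey the caps, $2\le N_i\le N$ and $\sum_iN_i\le CN$. Every feasible fixed schedule that uses each client at least twice has worst-case loss $\Omega(R\Phi^*)$. Loss $O(R\Phi^*)$ is attainable with the same channels and caps in $2N$ rounds.
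\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:lower} to the upload counts of the schedule, and Theorem~\ref{thm:upper} to the minimizing budgets.
\end{IEEEproof}

\section{Problem Solution}\label{sec:solution}
The algorithm has two modes, one for each branch of \eqref{eq:phi}. Both use steps $k=1,\dots,K$ with weights $\gamma_k>0$ that sum to one.

\subsection{Occasional Consensus Updates}
A client can cover a \emph{block} $\mathcal B$ of consecutive steps with a single upload. The length $\gamma_{\mathcal B}=\sum_{k\in\mathcal B}\gamma_k$ of each block of client $i$ is at most a number $\ell_i$ specified below. Put
\begin{equation}
a_i=\frac{G_i}{R\ell_i},\qquad b_i=\frac{G_i\ell_i}{R}.
\end{equation}
The server stores vectors $v_i$ and $z_i$, both initially zero. When $\theta_{k+1}$ is computed for $k\in\mathcal B$, client $i$ is represented by
\begin{equation}
\psi_{i,k}(\theta)=a_i\ip{z_i}{\theta}+\frac{b_i}{2\gamma_{\mathcal B}}\|\theta-v_i\|^2.
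\end{equation}
At the end of the block, the client receives $\theta_{\mathcal B}=\gamma_{\mathcal B}^{-1}\sum_{k\in\mathcal B}\gamma_k\theta_{k+1}$ and uploads
\begin{equation}\label{eq:block}
v_{i,\mathcal B}=\argmin_v\Big\{w_iF_i(v)-a_i\ip{z_i}{v}+\frac{b_i}{2\gamma_{\mathcal B}}\|v-\theta_{\mathcal B}\|^2\Big\}.
\end{equation}
The server then sets $v_i:=v_{i,\mathcal B}$ and $z_i:=z_i+\gamma_{\mathcal B}(\theta_{\mathcal B}-v_{i,\mathcal B})$. This is a multi-rate primal-dual update in the spirit of \cite{boyd,lan,zhang}.

\subsection{Mode I: Consensus Only}
This mode is used if $\Phi=S(\infty)$. Take $K=N_{\max}$, $\gamma_k=1/K$ and $\ell_i=2/N_i$. The blocks of client $i$ have $\lceil K/N_i\rceil$ steps, except that the last may be shorter. For $k=1,\dots,K$, the server computes
\begin{equation}\label{eq:mode1}
\theta_{k+1}=\argmin_{\|\theta\|\le R}\sum_i\psi_{i,k}(\theta).
\end{equation}
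For use in \eqref{eq:out}, set $\mathcal C_k=\emptyset$.

\subsection{Mode II: Rotating Leaders}
Otherwise, let $\nu$ attain the inner minimum in \eqref{eq:phi}. Take $K=\lceil\nu/4\rceil$ and $\ell_i=8/N_i$. The \emph{leader} of step $k$ is $j_k=j(4(K-k)+1)$, so the least divergent leaders come last. Define
\begin{gather}
Z=\sum_{k=1}^K\hat\delta_{j_k}^{-2},\qquad \gamma_k=\frac{\hat\delta_{j_k}^{-2}}{Z},\qquad \lambda=\frac1{R\sqrt Z},\\
\mathcal C_k=\{i:\delta_i\ge\delta_{j_k}\},\qquad L_k=\Big(\sum_{i\in\mathcal C_k}w_i\Big)F_{j_k}.
\end{gather}
The scaled loss $L_k$ stands in for the clients in $\mathcal C_k$. For $k<K$, the clients in
\begin{equation}
\mathcal A_k=\{i:\ N_i\ge\nu\ \text{ or }\ \gamma_k>4/N_i\}
\end{equation}
upload their gradients at $\theta_k$, and the server forms the correction
\begin{equation}\label{eq:corr}
c_k=\sum_{i\in\mathcal A_k}w_i\nabla F_i(\theta_k)-\nabla L_k(\theta_k).
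\end{equation}
The steps $k<K$ with $i\notin\mathcal A_k$ form an initial segment. Cut it into blocks for client $i$, closing a block once its length reaches $4/N_i$ or the segment ends. Each block has length at most $\ell_i$.

Start from $\theta_0=0$ and $\gamma_0=0$. For $k=0,\dots,K-1$, leader $j_{k+1}$ computes
\begin{equation}\label{eq:mode2}
\theta_{k+1}=\argmin_{\|\theta\|\le R}\Big\{\gamma_{k+1}L_{k+1}(\theta)+\gamma_k\ip{c_k}{\theta}+\gamma_k\sum_{i\notin\mathcal A_k}\psi_{i,k}(\theta)+\frac\lambda2\|\theta-\theta_k\|^2\Big\}
\end{equation}
and uploads it together with $\nabla L_{k+1}(\theta_{k+1})$.

With one leader and no absent clients, \eqref{eq:mode2} is a gradient-corrected proximal step as in \cite{dane,solodov}. The new point is that $c_k$ may omit clients at no cost in proxy accuracy. The omitted part is the gradient of a \emph{concave} function. Linearizing such a function errs in the favorable direction, as in difference-of-convex programming \cite{dc}.

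\subsection{Model Aggregation}
In both modes, with the final values of $z_i$, the output is
\begin{equation}\label{eq:out}
\hat\theta=\sum_iw_i\bar v_i,\qquad
\bar v_i=\sum_{k:\,i\in\mathcal C_k}\gamma_k\theta_k+\sum_{k:\,i\notin\mathcal C_k}\gamma_k\theta_{k+1}-z_i .
\end{equation}

\section{Illustrative Cases}\label{sec:cases}
\subsection{The Value of Representative Data}
With two clients, \eqref{eq:tight} gives $\bar\delta\le2\delta_{\min}$, so $N$ rounds yield loss $\Theta(\delta_{\min}R/N)$. With three clients, two of which are very divergent, the loss is $\Theta(\delta_{\min}R/\sqrt N)$. A third client can thus square the number of rounds needed. A dataset at the server acts as a client of negligible weight. By Corollary~\ref{cor:rounds}, it improves the order of the loss only if its divergence is much smaller than $\bar\delta/\sqrt N$.

\subsection{An Energy-Poor Client}
Take four clients of equal weight, with divergences $(1,4N^{1/4},N,N)$ and budgets $(N,N^{3/4},N,N)$, where $N$ is a large fourth power. Consensus alone gives $S(\infty)\ge1/2$. A leader that waits for every client can take only $N^{3/4}$ steps, which gives order $N^{-3/8}$. The optimum is $\Phi=\Theta(N^{-1/2})$, attained by combining the two mechanisms.

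\subsection{Fairness}
Suppose that an upload of client $i$ costs energy $E_i$ and that only the total is limited. Ignoring rounding and the constraint $N_i\ge2$, $S(\infty)$ is minimized by $N_i\propto\sqrt{w_i\delta_i/E_i}$. Equal participation is therefore generally suboptimal in Mode I. In Mode II, order $1+(\delta_{\min}R/\varepsilon)^2$ uploads per client suffice for loss $\varepsilon$, however divergent the other clients are.

\section{Conclusion}\label{sec:conclusion}
We have determined, up to universal constants, the best loss guarantee for convex FL that follows from dataset sizes, data divergences and upload budgets. Representative clients are valuable as leaders, and their uploads can be pooled. Every other client must either keep up with the leaders or incur a cost $w_i\delta_i/N_i$. The corresponding formulas for a prescribed smoothness constant, and for adaptive or randomized schedules under general budgets, are not resolved here.

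\appendices
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $f_i=w_iF_i$, and subtract constants so that $f_i(\theta^*)=0$. The functions $h_i=F_i-F$ are $\delta_i$-Lipschitz and satisfy $\sum_iw_ih_i=0$. We first assume that local problems are solved exactly. Two lemmas are needed.

\begin{lemma}\label{lem:basic}
(a) For any points $x_1,\dots,x_U,x$,
\[
F\Big(\sum_iw_ix_i\Big)\le\sum_i\big[f_i(x_i)+G_i\|x_i-x\|\big].
\]
(b) In Mode II, $\|\sum_{i\in\mathcal C_k}\nabla f_i-\nabla L_k\|\le\hat\delta_{j_k}$ everywhere.
\end{lemma}
\begin{IEEEproof}
For (a), convexity bounds the left side by
$\sum_iw_iF(x_i)=\sum_if_i(x_i)-\sum_iw_i(h_i(x_i)-h_i(x))$.
For (b), use
$\sum_{i\in\mathcal C_k}f_i-L_k=-\sum_{i\notin\mathcal C_k}w_ih_i-\sum_{i\in\mathcal C_k}w_ih_{j_k}$.
\end{IEEEproof}

For client $i$, define
$\Psi_i=\sum_{\mathcal B}\sum_{k\in\mathcal B}\gamma_k\ip{\nabla\psi_{i,k}(\theta_{k+1})}{\theta_{k+1}-\theta^*}$,
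where $\mathcal B$ ranges over its blocks.

\begin{lemma}\label{lem:block}
With the final value of $z_i$,
\[
\sum_{\mathcal B}\gamma_{\mathcal B}f_i(v_{i,\mathcal B})+G_i\|z_i\|\le\Psi_i+G_i\ell_iR .
\]
\end{lemma}
\begin{IEEEproof}
Fix a block and drop the index $i$. Let $(v,z)$ and $(v^+,z^+)$ be the states before and after it. Convexity and the optimality condition of \eqref{eq:block} give
\[
\gamma_{\mathcal B}f(v^+)\le\ip{a\gamma_{\mathcal B}z+b(\theta_{\mathcal B}-v^+)}{v^+-\theta^*}.
\]
By Jensen's inequality, the block contributes at least
$\ip{a\gamma_{\mathcal B}z+b(\theta_{\mathcal B}-v)}{\theta_{\mathcal B}-\theta^*}$ to $\Psi$. Hence $\gamma_{\mathcal B}f(v^+)$ minus this contribution is at most
\[
\frac a2\big(\|z\|^2-\|z^+\|^2\big)+\frac b2\big(\|v-\theta^*\|^2-\|v^+-\theta^*\|^2\big)+\frac{a\gamma_{\mathcal B}^2-b}{2}\|\theta_{\mathcal B}-v^+\|^2 .
\]
The last term is nonpositive because $b=a\ell^2$. Sum over the blocks, and use $G\|z\|-\frac a2\|z\|^2\le G^2/(2a)$ and $bR^2/2+G^2/(2a)=G\ell R$.
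\end{IEEEproof}

\subsection{Mode I}
Client $i$ has at most $N_i$ blocks, each of length at most $2/N_i$. Optimality in \eqref{eq:mode1} gives $\sum_i\Psi_i\le0$. Also, $\bar v_i=\sum_{\mathcal B}\gamma_{\mathcal B}v_{i,\mathcal B}$. Apply Lemma~\ref{lem:basic}(a) with $x=\sum_k\gamma_k\theta_{k+1}$, then Jensen's inequality and Lemma~\ref{lem:block}. This gives $F(\hat\theta)\le2RS(\infty)$.

\subsection{Mode II}
\emph{Budgets.} Client $i$ leads at most $\lceil N_i/4\rceil$ times. If $N_i\ge\nu$, it makes $K-1\le\lceil N_i/4\rceil-1$ other uploads. If $N_i<\nu$, each of its other uploads, except possibly one, accounts for weight at least $4/N_i$. There are then at most $\lfloor N_i/4\rfloor+1$ of them. In both cases the total is at most $N_i$, since $N_i\ge2$.

\emph{Ordering.} The weights $\gamma_k$ are nondecreasing, the sets $\mathcal C_k$ are increasing, and $\mathcal C_K$ contains every client. Moreover, $Z\ge I(\nu)/4$.

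Suppose that $i\notin\mathcal C_k$. Then all copies of $i$ precede position $p=4(K-k)+1\le\nu$ in the list. Therefore
\begin{equation}\label{eq:outside}
N_i<p\le\nu,\qquad \gamma_k\le\frac1{K-k+1}\le\frac4p<\frac4{N_i}.
\end{equation}
This proves $\mathcal A_k\subseteq\mathcal C_k$ for $k<K$. For the analysis only, put $\mathcal A_K=\mathcal C_K$ and $\theta_{K+1}=\theta^*$, and define $c_K$ by \eqref{eq:corr}.

\emph{Main inequality.} Test the optimality condition of \eqref{eq:mode2} at $\theta^*$ and sum over $k=0,\dots,K-1$. This gives
\begin{equation}\label{eq:vi}
\sum_{k=1}^K\gamma_k\Big[\ip{\nabla L_k(\theta_k)}{\theta_k-\theta^*}+\ip{c_k}{\theta_{k+1}-\theta^*}\Big]+\sum_i\Psi_i
\le\frac{\lambda R^2}2-\frac\lambda2\sum_{k=1}^K\|\theta_{k+1}-\theta_k\|^2 .
\end{equation}
The bracket equals
$\sum_{i\in\mathcal A_k}\ip{\nabla f_i(\theta_k)}{\theta_k-\theta^*}+\ip{c_k}{\theta_{k+1}-\theta_k}$.
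By Lemma~\ref{lem:basic}(b), $c_k$ is within $\hat\delta_{j_k}$ of $-\sum_{i\in\mathcal C_k\setminus\mathcal A_k}\nabla f_i(\theta_k)$. Convexity of each $f_i$ now bounds the bracket from below by
\[
\sum_{i\in\mathcal C_k}f_i(\theta_k)-\sum_{i\in\mathcal C_k\setminus\mathcal A_k}f_i(\theta_{k+1})-\hat\delta_{j_k}\|\theta_{k+1}-\theta_k\| .
\]
Define
\begin{equation}\label{eq:X}
X_i=\sum_{k:\,i\in\mathcal C_k}\gamma_kf_i(\theta_k)-\sum_{k:\,i\in\mathcal C_k\setminus\mathcal A_k}\gamma_kf_i(\theta_{k+1})+\sum_{\mathcal B}\gamma_{\mathcal B}f_i(v_{i,\mathcal B}).
\end{equation}
Clients with $N_i\ge\nu$ have no blocks. Combining \eqref{eq:vi}, Young's inequality and Lemma~\ref{lem:block} yields
\begin{equation}\label{eq:sum}
\sum_i\big[X_i+G_i\|z_i\|\big]\le\frac{\lambda R^2}2+\frac1{2\lambda}\sum_k\gamma_k^2\hat\delta_{j_k}^2+8RS(\nu)=\frac R{\sqrt Z}+8RS(\nu).
\end{equation}

\emph{Averaging.} A negative term of \eqref{eq:X} with index $k$ has $k<K$ and $i\in\mathcal C_{k+1}$. It is absorbed by the positive term with index $k+1$, since $\gamma_{k+1}\ge\gamma_k$. The resulting coefficients are nonnegative and sum to one. By the update rule for $z_i$, the corresponding mean point is $\bar v_i$. Thus $f_i(\bar v_i)\le X_i$.

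The steps with $i\notin\mathcal C_k$ form an initial segment $1,\dots,k_i$. For $x=\sum_k\gamma_k\theta_k$, we have
\[
\bar v_i-x=\sum_{k\le k_i}\gamma_k(\theta_{k+1}-\theta_k)-z_i .
\]
By \eqref{eq:outside}, the sum is empty unless $N_i<\nu$. Otherwise, summation by parts bounds its norm by $2R\gamma_{k_i}\le8R/N_i$. Lemma~\ref{lem:basic}(a) and \eqref{eq:sum} give
\[
F(\hat\theta)\le\frac{2R}{\sqrt{I(\nu)}}+16RS(\nu)\le16R\Phi .
\]

\subsection{Rounds and Local Epochs}
Mode I has $N_{\max}$ stages of simultaneous uploads. Mode II has at most $2K\le N_{\max}$ stages, alternating between the leader and the other clients. With $C$ channels, a stage with $s$ uploads takes $\lceil s/C\rceil$ rounds. This gives the stated round counts.

Each local problem is smooth and strongly convex. Projected gradient descent solves it to any accuracy in a number of epochs independent of $d$. There are finitely many updates, and each is a Lipschitz function of the earlier ones. The Lipschitz constants and the norms of all iterates are bounded independently of $d$ and of the instance. Finite $\tau$ and $B$ therefore approach the exact bounds arbitrarily closely. This suffices because $\mathcal E$ is an infimum. \hfill\IEEEQED

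\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We build on three known devices: splitting a chain function among clients \cite{as}, hiding it by flat regions and a random rotation \cite{ws}, and taking a maximum with decreasing offsets \cite{nemirovski}. Lemma~\ref{lem:flow} fits the chain to the schedule. Lemma~\ref{lem:proxy} constructs the losses held by representative clients.

Fix a schedule and an algorithm. Append unused uploads so that client $i$ has exactly $N_i$, and order the uploads within each round arbitrarily. Let $i_1,\dots,i_M$ be the resulting sequence of clients, and put $T=M+1$. The instance will have $T$ hidden coordinates, and upload $r$ will reveal only the first $r$ of them.

\subsection{A Flow That Avoids the Schedule}
Given masses $m_1,\dots,m_T>0$, equip $\mathbb R^T$ with the norm $(\sum_tm_tu_t^2)^{1/2}$. We write $\Lip$ for Lipschitz constants in this norm. The dual norm is $\|e\|_*=(\sum_te_t^2/m_t)^{1/2}$.

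\begin{lemma}\label{lem:flow}
There are masses $m_t$ and numbers $\phi_i(s,t)\ge0$, for $0\le s<t\le T$, with the following properties.
\begin{enumerate}
\item[(a)] $\phi=\sum_i\phi_i$ is a unit flow from $0$ to $T$.
\item[(b)] $\phi_{i_r}(s,t)=0$ whenever $s\le r<t$.
\item[(c)] $m_t\ge1/T$, $m_T\ge1$ and $\sum_tm_t\le7$.
\item[(d)] The vector $\chi_i(t)=\sum_{s<t}\phi_i(s,t)+\sum_{s>t}\phi_i(t,s)$ satisfies $\|\chi_i\|_*\le300G_i/\Phi$.
\item[(e)] For $1\le r\le M$, the probability vector $\pi_r(t)=\mathbf 1_{\{t>r\}}\sum_{s\le r}\phi(s,t)$ satisfies $\|\pi_r\|_*\le20\hat\delta_{i_r}/\Phi$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Capacities.} Let $\nu$ be the largest integer with $S(\nu)<\Phi/2$. Since $S(1)=0$ and $S(N_{\max}+1)\ge\Phi$, we have $1\le\nu\le N_{\max}$. The definition of $\Phi$ gives
\begin{equation}\label{eq:nu}
I(\nu)\le4/\Phi^2,\qquad S_+:=S(\nu+1)\ge\Phi/2 .
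\end{equation}
Put $\Gamma=\sum_{i:N_i\le\nu}G_i\le\nu S_+$ and
$g_i=\frac12G_i(\mathbf 1_{\{N_i\le\nu\}}+\Gamma/\bar\delta)$. Using \eqref{eq:tight},
\[
g_i\le G_i,\qquad \sum_ig_i=\Gamma,\qquad g_i\le\tfrac34\Gamma,\qquad \sum_ig_i/N_i\ge S_+/2 .
\]

\emph{Placing the uploads on a line.} For a probability vector $\mu\in\mathbb R^T$, put $p_t=\sum_{s\le t}\mu_s$ and $p_0=0$. Let $\Delta_i(p)$ be the distance from $p$ to $\{0,1\}\cup\{p_r:i_r=i\}$, and let $\Delta=\sum_ig_i\Delta_i$. Let $A_t(\mu)$ be the value of $\Delta$ at the midpoint of $[p_{t-1},p_t]$.

The vector $A(\mu)$ is continuous in $\mu$. By Brouwer's theorem, the map sending $\mu$ to the Euclidean projection of $\mu-A(\mu)$ onto the simplex has a fixed point. Fix such a $\mu$. It satisfies $A_t\ge\sum_s\mu_sA_s$ for every $t$. Each $\Delta_i$ is concave on each interval $[p_{s-1},p_s]$, and its zeros cut $[0,1]$ into at most $N_i+1$ pieces. Hence
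\[
A_t\ge\int_0^1\Delta(p)\,dp\ge\sum_i\frac{g_i}{4(N_i+1)}\ge\frac{S_+}{16}.
\]
For $1\le r\le M$, let $\mu_*=\min\{\mu_r,\mu_{r+1}\}$. Every $i\ne i_r$ has $\Delta_i(p_r)\ge\mu_*$, so $\Delta(p_r)\ge\Gamma\mu_*/4$. Some midpoint is at distance $\mu_*/2$ from $p_r$. Therefore $S_+/16\le\Delta(p_r)+\Gamma\mu_*/2\le3\Delta(p_r)$, that is,
\[
\Delta(p_r)\ge\sigma:=S_+/48\ge\Phi/96 .
\]

\emph{The flow.} For $1\le r\le M$, choose the unique $\zeta_r\ge0$ for which the numbers
\[
y_i(r)=g_i\big(\Delta_i(p_r)-\zeta_r\big)_+/\sigma
\]
sum to one over $i$. Then $y_{i_r}(r)=0$. All $\Delta_i$ are $1$-Lipschitz, so $|\zeta_r-\zeta_{r-1}|\le\mu_r$ for $2\le r\le M$. Set $y_i(0)=y_i(1)$ and $y_i(T)=0$. With $\mu'_t=\mu_t$ for $t<T$ and $\mu'_T=1$, we obtain
\begin{equation}\label{eq:move}
|y_i(t)-y_i(t-1)|\le2g_i\mu'_t/\sigma,\qquad 1\le t\le T .
\end{equation}
Let $\phi_i(s,t)$ be the measure of the set of levels $x>0$ for which $\{s,\dots,t-1\}$ is a maximal run of $\{r:y_i(r)>x\}$. Then
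\[
\sum_{s\le r<t}\phi_i(s,t)=y_i(r),\qquad \chi_i(t)=|y_i(t)-y_i(t-1)| .
\]
The first identity proves (a) and (b).

\emph{The masses.} Call upload $r$ special if $\hat\delta_{i_r}<\Phi\sqrt\nu/2$. By \eqref{eq:nu}, $\hat\delta_{j(\nu)}\ge\Phi\sqrt\nu/2$. All list entries of clients with special uploads therefore precede position $\nu$, and
$\sum_{r\text{ special}}\Phi^2/\hat\delta_{i_r}^2\le4$. Define
\[
m_t=\mu'_t+\frac1T+\sum_{r\text{ special}}\frac{\Phi^2}{\hat\delta_{i_r}^2}\,\pi_r(t).
\]
This gives (c). By \eqref{eq:move}, $\|\chi_i\|_*\le2\sqrt2\,g_i/\sigma$, which gives (d).

For (e), note that $\|\pi_r\|_*^2\le\max_t\pi_r(t)/m_t$. If $r$ is special, this is at most $\hat\delta_{i_r}^2/\Phi^2$. Otherwise, \eqref{eq:move} bounds it by $2\Gamma/\sigma\le96\nu\le384\hat\delta_{i_r}^2/\Phi^2$.
\end{IEEEproof}

\subsection{Accurate Proxies That Reveal Nothing}
Let $\Pi_r$ set the coordinates after $r$ to zero, and use the convention $u_0=1$. A function $\varphi$ on $\mathbb R^T$ \emph{stalls at $r$} if there is a margin $\kappa>0$ such that
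\[
\varphi(u)=\varphi(\Pi_ru)\quad\text{whenever}\quad\max_{t>r}|u_t|<\kappa .
\]

\begin{lemma}\label{lem:proxy}
Let $0<\vartheta\le1/T$. There are convex Lipschitz functions $H_1,\dots,H_U$ with sum $H$, and a convex Lipschitz function $P_{\mathcal R}$ for each nonempty $\mathcal R\subseteq\{1,\dots,M\}$, with the following properties.
\begin{enumerate}
\item[(a)] $H_{i_r}$ stalls at $r$, and $P_{\mathcal R}$ stalls at every $r\in\mathcal R$.
\item[(b)] $\Lip(H_i)\le300G_i/\Phi$ and $\Lip(P_{\mathcal R}-H)\le3+\max_{r\in\mathcal R}\|\pi_r\|_*$.
\item[(c)] For the all-ones vector $\mathbf 1$ and every $u$,
\[
H(u)-H(\mathbf 1)\ge1-u_T-\vartheta/7,\qquad P_{\mathcal R}(u)-P_{\mathcal R}(\mathbf 1)\ge-\vartheta T-2\vartheta/7 .
\]
\item[(d)] Clipping all coordinates to $[-1,1]$ increases none of these functions.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $\eta\ge0$ and $1\le r\le T$, define
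\begin{align*}
H_i^\eta(u)&=\sum_{s<t}\phi_i(s,t)(u_s-u_t-\eta)_+,\qquad H^\eta=\sum_iH_i^\eta,\\
Q_r^\eta(u)&=H^\eta(\Pi_ru)+\big((\Pi_ru)_T\big)_++\vartheta\sum_{t=1}^r|u_t|-r\eta,\\
P_{\mathcal R}^\eta(u)&=\max_{r\in\mathcal R\cup\{T\}}Q_r^\eta(u).
\end{align*}
Let $H_i$ and $P_{\mathcal R}$ be the averages of $H_i^\eta$ and $P_{\mathcal R}^\eta$ over the scales
\[
\eta=\big(\vartheta/(7T)\big)^l,\qquad l=1,\dots,4T^2 .
\]
All these functions are convex, and (d) holds term by term. At most one unit of flow enters or leaves a node. So in each coordinate, $H^\eta$ has slope at most $1$ in absolute value, and $Q_r^\eta$ has slope at most $3$.

\emph{Proof of (a).} Suppose that $|u_t|<\eta/(3T)$ for $t>r$. By Lemma~\ref{lem:flow}(b), no edge of client $i_r$ has $s\le r<t$, and its edges with $s>r$ contribute zero. Thus $H_{i_r}^\eta$ stalls at $r$. For $r'>r$, we have $Q_{r'}^\eta(\Pi_ru)\le Q_r^\eta(u)-\eta$, and hence $Q_{r'}^\eta(u)\le Q_r^\eta(u)$. If $r\in\mathcal R$, the maximum may therefore be restricted to indices at most $r$. Those terms depend only on $\Pi_ru$.

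\emph{A monotonicity property.} A unit flow on an acyclic graph is a convex combination of paths from $0$ to $T$. On one such path, the quantity $H^0(\Pi_ru)+((\Pi_ru)_T)_+$ is the sum of the downward steps of the sequence
\[
1,\ u_{t_1},\ \dots,\ u_{t_l},\ 0,
\]
where $t_1<\dots<t_l$ are the nodes of the path in $\{1,\dots,r\}$. Inserting terms into a sequence cannot reduce this sum. So the quantity is at least $1$ and is nondecreasing in $r$. It equals $1$ at $u=\mathbf 1$. Since $H^0-T\eta\le H^\eta\le H^0$, it follows that
\begin{equation}\label{eq:mono}
Q_T^\eta(u)-Q_r^\eta(u)\ge\vartheta\sum_{t>r}|u_t|-2T\eta .
\end{equation}

\emph{Proof of (c).} The same facts give $P_{\mathcal R}^\eta(u)\ge Q_T^\eta(u)\ge1-2T\eta$ and $P_{\mathcal R}^\eta(\mathbf 1)\le1+\vartheta T$. Telescoping along paths gives $H^\eta(u)\ge1-u_T-T\eta$, while $H^\eta(\mathbf 1)=0$. Finally, $T\eta\le\vartheta/7$.

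\emph{Proof of (b).} The first bound follows from Lemma~\ref{lem:flow}(d). For the second, fix $u$. Call a scale $\eta$ \emph{good} if none of $|u_1|,\dots,|u_T|$ lies in $[\eta/3,\,2T\eta/\vartheta]$. These intervals are disjoint for different scales, so at most $T$ scales are bad.

Let $\eta$ be good, and suppose that an index $r<T$ attains the maximum in $P_{\mathcal R}^\eta(u)$. By \eqref{eq:mono}, $|u_t|\le2T\eta/\vartheta$ for all $t>r$. Goodness improves this to $|u_t|<\eta/3$. It also shows that every $u_s$, including $u_0$, is either above $2\eta$ or below $\eta/3$.

Now compare $H^\eta(v)$ with $H^\eta(\Pi_rv)$ for $v$ near $u$. Edges with $t\le r$ contribute equally to both. An edge with $t>r$ is active in both if $u_s>2\eta$, which forces $s\le r$, and is inactive in both otherwise. Consequently,
\[
H^\eta(\Pi_rv)-H^\eta(v)=\sum_{s\le r<t,\ u_s>2\eta}\phi(s,t)\,v_t .
\]
The coefficient of $v_t$ lies in $[0,\pi_r(t)]$. Since $\|\mathbf 1\|_*\le T$, the function $Q_r^\eta-H^\eta$ has Lipschitz constant at most $\|\pi_r\|_*+\vartheta T$ near $u$. For $r=T$, the constant is at most $1+\vartheta T$, because $m_T\ge1$.

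Near $u$, only the indices that attain the maximum at $u$ matter. So for a good scale, $P_{\mathcal R}^\eta-H^\eta$ has local Lipschitz constant at most $2+\max_{r\in\mathcal R}\|\pi_r\|_*$. For any scale, the slope bounds give the constant $4T$. The bad scales thus add at most $4T\cdot T/(4T^2)=1$ to the average. The resulting bound holds near every $u$, and hence globally.
\end{IEEEproof}

\subsection{Assigning the Losses}
The proxies themselves enter the global loss, so their coefficients must be balanced. This is where the effective divergence appears.

The function $\hat\delta(x)=\sum_iw_i\min\{\delta_i,x\}$ increases strictly from $0$ to $\bar\delta$ on $[0,\delta_{\max}]$, and equals $x$ for $x\le\delta_{\min}$. Let $J\ge1$ be the least integer with $2^{1-J}\bar\delta\le\delta_{\min}$. For $0\le c\le J$, put $\omega_c=2^{c-J}\bar\delta$ and define $\xi_c\in[0,\delta_{\max}]$ by $\hat\delta(\xi_c)=\omega_c$. Then $\xi_1\le\delta_{\min}$, $\xi_J=\delta_{\max}$ and $\Phi\le\delta_{\min}<2\omega_1$. For $1\le c\le J$, define
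\[
q_{i,c}=\frac{\min\{\delta_i,\xi_c\}-\min\{\delta_i,\xi_{c-1}\}}{\xi_c-\xi_{c-1}},\qquad
W_c=\sum_iw_iq_{i,c}=\frac{\omega_c-\omega_{c-1}}{\xi_c-\xi_{c-1}}>0 .
\]
Both equal $1$ at $c=1$ and are nonincreasing in $c$. Hence $\alpha_{i,c}=(1-q_{i,c})/W_c$ starts at zero and is nondecreasing.

Apply Lemma~\ref{lem:proxy} with $\vartheta=W_J/(10T)$. Put $P_0=H$ and $P_J=0$. For $1\le c<J$, let $P_c=P_{\mathcal R_c}$, where $\mathcal R_c=\{r:\delta_{i_r}<\xi_{c+1}\}$. For these $c$,
\[
\Lip(P_c-H)\le3+20\omega_{c+1}/\Phi\le46\omega_c/\Phi .
\]
Also $\Lip(P_J-H)\le300\omega_J/\Phi$. Thus, for $1\le c\le J$,
\begin{equation}\label{eq:levels}
\Lip(P_{c-1}-P_c)\le450\omega_c/\Phi=900\,W_c(\xi_c-\xi_{c-1})/\Phi .
\end{equation}
Give client $i$ the function
\[
\varphi_i=\frac{H_i}{w_i}+\sum_{c=1}^J\alpha_{i,c}(P_{c-1}-P_c)=\frac{H_i}{w_i}+\sum_{c=1}^{J-1}(\alpha_{i,c+1}-\alpha_{i,c})P_c .
\]
The second form shows that $\varphi_i$ is convex. It contains $P_c$ only if $\delta_i<\xi_{c+1}$, in which case all uploads of $i$ belong to $\mathcal R_c$. Therefore $\varphi_{i_r}$ stalls at $r$ for every $r$.

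Since $\sum_c(P_{c-1}-P_c)=H$, the global function is
\begin{equation}\label{eq:global}
\varphi=\sum_iw_i\varphi_i=\sum_{c=1}^J\frac{P_{c-1}-P_c}{W_c}=H+\sum_{c=1}^{J-1}\Big(\frac1{W_{c+1}}-\frac1{W_c}\Big)P_c .
\end{equation}
Hence $\varphi_i-\varphi=H_i/w_i-\sum_c(q_{i,c}/W_c)(P_{c-1}-P_c)$, and \eqref{eq:levels} gives
\begin{equation}\label{eq:div}
\Lip(\varphi_i-\varphi)\le\frac{300\delta_i}{\Phi}+\frac{900}{\Phi}\sum_cq_{i,c}(\xi_c-\xi_{c-1})\le\frac{1200\,\delta_i}{\Phi}.
\end{equation}
The coefficients of the $P_c$ in the last form of \eqref{eq:global} are nonnegative and sum to at most $1/W_J$. By Lemma~\ref{lem:proxy}(c) and the choice of $\vartheta$,
\begin{equation}\label{eq:gap}
\varphi(u)-\varphi(\mathbf 1)\ge4/5-u_T .
\end{equation}

\subsection{Smoothing and Random Rotation}
Add $\vartheta\sum_{t=1}^T(|u_t|-1)_+$ to every $\varphi_i$. This preserves stalling, \eqref{eq:div} and \eqref{eq:gap}. By Lemma~\ref{lem:proxy}(d), $\varphi$ now attains its minimum in $[-1,1]^T$, and exceeds that minimum by at least $\vartheta$ outside $[-2,2]^T$.

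Let $\kappa<1/15$ be a common stalling margin. Convolve every $\varphi_i$ with one smooth probability density supported in $(-\kappa/2,\kappa/2)^T$. Take the support small enough that $\varphi$ changes by less than $\vartheta/3$. Keeping the same names, the functions are now convex and Lipschitz, have Lipschitz gradients, and satisfy \eqref{eq:div}. They stall with margin $\kappa/2$. The function $\varphi$ has a minimizer in $[-2,2]^T$, and
\begin{equation}\label{eq:finalgap}
\varphi(u)-\min\varphi\ge2/3\quad\text{whenever }|u_T|\le1/15 .
\end{equation}

Let $o_1,\dots,o_T$ be a uniformly random orthonormal family in $\mathbb R^d$, and define
\[
u_t(\theta)=\frac{6\ip{o_t}{\theta}}{R\sqrt{m_t}},\qquad F_i(\theta)=\frac{R\Phi}{7200}\,\varphi_i(u(\theta)).
\]
Then \eqref{eq:div} gives Assumption~\ref{as:div}, and $F$ has a minimizer of norm at most $2\sqrt7R/6<R$. A client with $\delta_i=\delta_{\max}$ has all $\alpha_{i,c}=0$, so its loss is $\delta_{\max}$-Lipschitz. Every loss is therefore $3\delta_{\max}$-Lipschitz. The smoothness constant does not depend on $d$, $\tau$ or $B$. There are finitely many upload orders, so one $\beta_0$ serves for all of them.

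Consider a modified run in which the queries of upload $r$ are answered with $\varphi_{i_r}\circ\Pi_r$ in place of $\varphi_{i_r}$. In this run, each query $\theta$ of upload $r$ is determined by $o_1,\dots,o_r$ and the randomness of the algorithm. Hence
\[
\mathbb E\ip{o_t}{\theta}^2\le\frac{B^2}{d-T}\qquad\text{for }t>r .
\]
The same holds for the output, with $r=M$. There are at most $M\tau+1$ such points. For large $d$, Markov's inequality and a union bound show that, with probability at least $9/10$, all of them satisfy $\max_{t>r}|u_t(\theta)|<\kappa/2$.

On this event, the true and modified losses agree near every query, so the two runs coincide by induction. The output then has $|u_T(\hat\theta)|<1/15$, and \eqref{eq:finalgap} gives
\[
\mathbb E\big[F(\hat\theta)-F(\theta^*)\big]\ge\frac9{10}\cdot\frac23\cdot\frac{R\Phi}{7200}=\frac{R\Phi}{12000}.
\]
Some fixed choice of $o_1,\dots,o_T$ attains at least this average. \hfill\IEEEQED

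\end{document}
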